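\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\vfi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\p}{\partial}
\newcommand{\pn}{\partial_{\nu}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dive}{div}
\title{An elementary proof of logarithmic decay for the transmission
Euler-Bernoulli plate and wave equation with a localized Kelvin-Voigt damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
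\begin{document}
\maketitle

\begin{abstract}
Consider a smooth bounded domain in which a connected Euler-Bernoulli plate is
surrounded by a membrane and attached to it along a smooth interface. Hassine
showed that a Kelvin-Voigt damping acting on any open part of the interior of
the plate makes the energy of regular solutions decay logarithmically. His
proof depends on a microlocal Carleman estimate across the interface. We prove
the same theorem, with the same rate, without such an estimate. We use only the
classical Carleman inequality for the Laplacian, which we derive by integration
by parts. Writing it for the parameters $\tau$ and $2\tau$ and subtracting
gains a factor $\tau^{1/2}$. After this gain, the usual elliptic estimates for
the Dirichlet and Neumann problems suffice to handle the transmission
conditions.
\end{abstract}

\section{Introduction}
Kelvin-Voigt damping describes the loss of energy by friction inside a
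viscoelastic material. When this material fills only a small piece of a
composite structure, the dissipation has to reach the other components through
the interfaces, and one asks how fast the total energy can be made to decay.

For a single wave equation with viscous damping on an arbitrary open set,
Lebeau~\cite{Leb} obtained a logarithmic rate from Carleman estimates; see also
Burq~\cite{Bur}. The method was extended to transmission problems by
Bellassoued~\cite{Bel}, and then by Fathallah~\cite{Fat} for a wave-heat
system, Hassine~\cite{Ha2} for two plates, and Hong and Hong~\cite{HH} for a
Kirchhoff plate coupled with a wave equation. For a plate-wave system with both
components damped, exponential stability holds under a geometric
condition~\cite{AN}. Our purpose is to give a short proof of the main theorem
of Hassine~\cite{Ha}, in which only the plate is damped.

The model is the following. Let $\Omega_1\Subset\Omega$ be bounded connected
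open subsets of $\R^n$ with smooth boundaries $S=\p\Omega_1$ and
$\Gamma=\p\Omega$, and put $\Omega_2=\Omega\setminus\overline\Omega_1$. The
unit normal $\nu$ points out of $\Omega_1$ on $S$ and out of $\Omega$ on
$\Gamma$. The displacements satisfy
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\p_t^2u_1+\Delta(\Delta u_1+a\Delta\p_tu_1)=0&\text{in }\Omega_1\times(0,\infty),\\
\p_t^2u_2-\Delta u_2=0&\text{in }\Omega_2\times(0,\infty),\\
u_1=u_2,\quad\pn u_1=0,\quad\pn\Delta u_1+\pn u_2=0&\text{on }S\times(0,\infty),\\
u_2=0&\text{on }\Gamma\times(0,\infty),\\
(u_1,u_2,\p_tu_1,\p_tu_2)=U_0&\text{at }t=0.
\end{array}\right.
\end{equation}
The coefficient $a\in L^\infty(\Omega_1)$ is nonnegative, vanishes near $S$,
and satisfies
\begin{equation}\label{pos}
a\geq a_0>0\quad\text{a.e.\ in a nonempty open set }\omega\subset\Omega_1.
\end{equation}

We write $\|\cdot\|_G$ and $\langle\cdot,\cdot\rangle_G$ for the norm and the
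inner product of $L^2(G)$. The energy is
\[
E(t)=\tfrac12\big(\|\p_tu_1\|_{\Omega_1}^2+\|\Delta u_1\|_{\Omega_1}^2
+\|\p_tu_2\|_{\Omega_2}^2+\|\nabla u_2\|_{\Omega_2}^2\big).
\]
Accordingly, let $H=L^2(\Omega_1)\times L^2(\Omega_2)$ and $\cH=X\times H$,
where
\begin{multline*}
X=\big\{(u_1,u_2)\in H^1(\Omega_1)\times H^1(\Omega_2):\
\Delta u_1\in L^2(\Omega_1),\\
u_1=u_2\text{ and }\pn u_1=0\text{ on }S,\ u_2=0\text{ on }\Gamma\big\}
\end{multline*}
and $\|u\|_X^2=\|\Delta u_1\|_{\Omega_1}^2+\|\nabla u_2\|_{\Omega_2}^2$. For
$U=(u,v)=(u_1,u_2,v_1,v_2)\in X\times X$ we set
\[
m=\Delta u_1+a\Delta v_1,\qquad \cA U=(v_1,v_2,-\Delta m,\Delta u_2).
\]
As $m=\Delta u_1$ near $S$, system~\eqref{sys} reads $\p_tU=\cA U$, $U(0)=U_0$,
with
\[
\cD(\cA)=\big\{U\in X\times X:\ (\Delta m,\Delta u_2)\in H,\
\pn m+\pn u_2=0\text{ on }S\big\}.
\]

\begin{thm}[{Hassine~\cite[Theorem 1.1]{Ha}}]\label{main}
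Under the above assumptions, for each $k\in\N$ there is $C>0$ such that
\[
E(t)\leq\frac{C}{(\ln(2+t))^{2k}}\,\|U_0\|_{\cD(\cA^k)}^2
\qquad\text{for all }U_0\in\cD(\cA^k),\ t>0.
\]
\end{thm}

In~\cite{Ha} the surfaces $S$ and $\Gamma$ are also taken to be connected; we
do not need this. The coefficient $a$ is assumed there to be strictly positive
on $\overline\omega$, and this is used in the form~\eqref{pos}.
Remark~\ref{meas}, a complement to the proof, shows that it is enough to have
$a>0$ on a set of positive measure. So the pointwise reading of that assumption
is covered too.

\subsection*{The method of analysis}
As in~\cite{Ha}, we bound the resolvent of $\cA$ at $i\mu$ by $C\e^{C|\mu|}$,
and we split the plate equation into two equations of second order. The
difference lies in the treatment of $S$. In~\cite{Ha} it requires an adaptation
of the microlocal interface estimate of Le Rousseau and Robbiano~\cite{RR}, and
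four weights matched along $S$. For two wave equations, Fu, Liu and
Zhang~\cite{FLZ} avoid microlocal analysis by following Doubova, Osses and
Puel~\cite{DOP}: an ordering of the two speeds gives a sign to the sum of the
interface terms. Here we never add interface terms from the two sides. We prove
one inequality on each side, and neither involves a condition on $S$.

Leaving out source terms, the argument runs as follows for $\mu>0$. Let $y$
denote the pair of second order unknowns in the plate.
\begin{enumerate}
\item The wave equation allows $\pn u_2$ to oscillate along $S$ only at
frequencies $O(\mu)$ (Lemma~\ref{wave}). Since $-\pn u_2$ is the Neumann datum
of both components of $y$, elliptic regularity gives
$\|y\|_{H^2(\Omega_1)}\leq C\mu^2\|y\|_{\Omega_1}$.
\item For large $\tau\geq\mu$ and a ball $B$ in the damped region, the plate
equations give
$\tau^2\|y\|_{\Omega_1}\leq C\|y\|_{H^2(\Omega_1)}+\e^{C\tau}\|y\|_{H^1(B)}$
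(Lemma~\ref{plate}).
\end{enumerate}
If $\tau$ is a large multiple of $\mu$, the two inequalities bound $y$ by its
restriction to $B$, which the damping controls.

Inequalities of the second kind are familiar from the elliptic Cauchy problem;
see Phung~\cite{Ph} and Bourgeois~\cite{Bou}. Choulli and Takase~\cite{CT}
derive one, with $\tau$ in place of $\tau^2$, directly from a global Carleman
estimate whose weight is constant on the inaccessible boundary. We use the same
kind of weight, but we need the powers $\mu^2$ and $\tau^2$ to match. Both come
from the subtraction in Lemma~\ref{two}. Apart from standard facts on Sobolev
spaces, the Laplacian and semigroups, the proof of Theorem~\ref{main} quotes
two results: the existence of the Fursikov-Imanuvilov function, and the
abstract theorem that turns a resolvent bound into a decay rate.

Section~\ref{s2} deals with well-posedness. Section~\ref{s3} contains the
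Carleman estimate and the two one-sided inequalities. In Section~\ref{s4} we
combine them to prove Theorem~\ref{main}.

\section{Existence and uniqueness}\label{s2}
We first recall some facts about a smooth bounded open set $D$ with outward
normal $\mathbf n$; see~\cite[Chapters 1 and 2]{LM}. If $y$ and $\Delta y$ are
in $L^2(D)$, then $y$ and $\p_{\mathbf n}y$ have traces in $H^{-1/2}(\p D)$ and
$H^{-3/2}(\p D)$, and Green's formula holds against functions in $H^2(D)$. If
moreover $y\in H^1(D)$, then $\p_{\mathbf n}y\in H^{-1/2}(\p D)$ and the first
Green formula holds against $H^1(D)$. In either case, $y$ belongs to $H^2(D)$
as soon as one of the following right-hand sides is finite:
\begin{align}
\|y\|_{H^2(D)}&\leq C\big(\|\Delta y\|_D+\|y\|_{H^{3/2}(\p D)}\big),\label{dir}\\
\|y\|_{H^2(D)}&\leq C\big(\|\Delta y\|_D+\|y\|_D
+\|\p_{\mathbf n}y\|_{H^{1/2}(\p D)}\big).\label{neu}
\end{align}
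We shall also use, for $y\in H^2(D)$, the inequalities
\begin{equation}\label{int}
\|y\|_{H^1(D)}\leq C\|y\|_D^{1/2}\|y\|_{H^2(D)}^{1/2},\qquad
\|\nabla y\|_{\p D}\leq C\|y\|_D^{1/4}\|y\|_{H^2(D)}^{3/4}.
\end{equation}
The second follows from the first and the trace inequality
$\|f\|_{\p D}^2\leq C\|f\|_D\|f\|_{H^1(D)}$.

\begin{lem}\label{norm}
$X$ is a closed subspace of $H^2(\Omega_1)\times H^1(\Omega_2)$, and
$\|\cdot\|_X$ is equivalent to the induced norm.
\end{lem}
\begin{proof}
The two components of $u\in X$ form a function in $H_0^1(\Omega)$. Since
$\pn u_1=0$,
\[
\|\nabla u\|_\Omega^2=-\langle\Delta u_1,u_1\rangle_{\Omega_1}
+\|\nabla u_2\|_{\Omega_2}^2\leq C\|u\|_X\|u\|_{H^1(\Omega)}.
\]
Poincar\'e's inequality gives $\|u\|_{H^1(\Omega)}\leq C\|u\|_X$, and
then~\eqref{neu} gives $\|u_1\|_{H^2(\Omega_1)}\leq C\|u\|_X$. The reverse
bound is clear, and $X$ is closed because traces are continuous.
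\end{proof}

\begin{thm}\label{gen}
The operator $\cA$ generates a contraction semigroup on $\cH$, and its
resolvent set $\rho(\cA)$ contains a disc $\{|z|\leq\mu_0\}$ with $\mu_0>0$.
For $U\in\cD(\cA)$ we have $m\in H^2(\Omega_1)$, $u_2\in H^2(\Omega_2)$ and
\begin{equation}\label{diss}
\re\langle\cA U,U\rangle_\cH=-\int_{\Omega_1}a|\Delta v_1|^2\ud x.
\end{equation}
\end{thm}
\begin{proof}
Let $U\in X\times X$ with $(\Delta m,\Delta u_2)\in H$. For $\phi\in X$,
Green's formula reads
\begin{equation}\label{green}
\langle(\Delta m,-\Delta u_2),\phi\rangle_H=\langle u,\phi\rangle_X
+\langle a\Delta v_1,\Delta\phi_1\rangle_{\Omega_1}
+\langle\pn m+\pn u_2,\phi_1\rangle_S,
\end{equation}
where the last term is a duality pairing. For $U\in\cD(\cA)$ the choice
$\phi=v$ yields~\eqref{diss}.

Next let $(f,g)\in\cH$. An element $U$ of $X\times X$ lies in $\cD(\cA)$ and
solves $\cA U=(f,g)$ if and only if $v=f$ and
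\[
\langle u,\phi\rangle_X=-\langle g,\phi\rangle_H
-\langle a\Delta f_1,\Delta\phi_1\rangle_{\Omega_1}\qquad\text{for all }\phi\in X.
\]
Necessity is~\eqref{green}. For sufficiency, test functions supported away from
the boundaries give $(-\Delta m,\Delta u_2)=g$. Then~\eqref{green} gives
$\pn m+\pn u_2=0$, since $\phi_1|_S$ can be any element of $H^{3/2}(S)$. By
Lemma~\ref{norm} and the Riesz theorem, $\cA$ therefore has a bounded inverse.
So $\rho(\cA)$ contains a disc centered at $0$, and the Lumer-Phillips theorem
applies.

Finally, for $U\in\cD(\cA)$ we have $u_2|_S=u_1|_S\in H^{3/2}(S)$, so
$u_2\in H^2(\Omega_2)$ by~\eqref{dir}. Hence $\pn m=-\pn u_2\in H^{1/2}(S)$,
and $m\in H^2(\Omega_1)$ by~\eqref{neu}.
\end{proof}

Thus~\eqref{sys} has the unique solution $\e^{t\cA}U_0$, and
$E(t)=\frac12\|\e^{t\cA}U_0\|_\cH^2$. From now on $\mu_0$ is fixed. The
positive constants $c,C$ may change from line to line, but do not depend on the
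parameters $\lambda,\mu,\tau$ or on the functions being estimated. For
$\mu\geq\mu_0$, constants and powers of $\mu$ can be absorbed in a factor
$\e^{C\mu}$.

\section{Carleman estimate on each side of the surface}\label{s3}
Let $D$ be $\Omega$ or $\Omega_2$, and let $\Sigma=\p D\setminus\Gamma$, which
is empty in the first case and equal to $S$ in the second. Let
$K\subset\overline D$ be compact, and let $\psi\in C^\infty(\overline D;\R)$
satisfy
\[
\nabla\psi\neq0\ \text{ on }K,\qquad\pn\psi\leq0\ \text{ on }K\cap\Gamma.
\]
Let $\kappa$ bound the operator norm of the Hessian $\psi''$. Fix $\beta>0$
with $2\beta|\nabla\psi|^2>4\kappa+1$ on $K$, and put
$\vfi=\e^{\beta\psi}-1$. For $\lambda\in\R$ and $\tau>0$ we define
\[
Q_\tau(y)=\|\e^{\tau\vfi}(\Delta+\lambda)y\|_D
+\tau^{1/2}\|\e^{\tau\vfi}\nabla y\|_\Sigma+\tau^{3/2}\|\e^{\tau\vfi}y\|_\Sigma.
\]
The next estimate and its proof are classical (see~\cite{FI,LR}). We give the
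details because we need the third term on the left, which is often discarded.

\begin{lem}\label{carl}
There are $C,\tau_0\geq1$ with the following property. Let $\lambda\in\R$ and
$\tau\geq\tau_0(1+|\lambda|)^{1/2}$, and let $y\in H^2(D)$ vanish outside $K$
and on $\Gamma$. Then $w=\e^{\tau\vfi}y$ satisfies
\begin{equation}\label{c1}
\tau^{3/2}\|w\|_D+\tau^{1/2}\|\nabla w\|_D+\tau\|\nabla\vfi\cdot\nabla w\|_D
\leq CQ_\tau(y).
\end{equation}
\end{lem}
\begin{proof}
We may take $y$ real. Set $\sigma=(2\kappa+1)\beta\e^{\beta\psi}$. Since
$\vfi''=\beta\e^{\beta\psi}(\psi''+\beta\nabla\psi\otimes\nabla\psi)$, the
choice of $\beta$ ensures that on $K$, for all $\xi\in\R^n$,
\begin{equation}\label{conv}
2\vfi''(\xi,\xi)+\sigma|\xi|^2\geq c|\xi|^2,\qquad
2\vfi''(\nabla\vfi,\nabla\vfi)-\sigma|\nabla\vfi|^2\geq c.
\end{equation}
With $q=\tau^2|\nabla\vfi|^2+\lambda$ and
$Mw=2\nabla\vfi\cdot\nabla w+(\Delta\vfi+\sigma)w$ we have
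\begin{equation}\label{conj}
f:=\e^{\tau\vfi}(\Delta+\lambda)y=\Delta w+qw-\tau Mw+\tau\sigma w.
\end{equation}
The product rule gives $-(\Delta w+qw)Mw=I+\dive J$, where
\begin{align*}
J&=(|\nabla w|^2-qw^2)\nabla\vfi-(Mw)\nabla w,\\
I&=2\vfi''(\nabla w,\nabla w)+\sigma|\nabla w|^2
+\tau^2\big(2\vfi''(\nabla\vfi,\nabla\vfi)-\sigma|\nabla\vfi|^2\big)w^2\\
&\qquad-\lambda\sigma w^2+w\,\nabla(\Delta\vfi+\sigma)\cdot\nabla w.
\end{align*}
We integrate this identity, which is legitimate for $w\in H^2(D)$ by density,
and use~\eqref{conj}:
\begin{align*}
\int_DI\ud x+\tau\|Mw\|_D^2+\int_{\p D}J\cdot\mathbf n\ud s
&=\langle\tau\sigma w-f,Mw\rangle_D\\
&\leq\frac\tau2\|Mw\|_D^2+\frac1\tau\|f\|_D^2+C\tau\|w\|_D^2.
\end{align*}
For $\tau_0$ large, \eqref{conv} gives $I\geq c(|\nabla w|^2+\tau^2w^2)$, and
this absorbs the term $C\tau\|w\|_D^2$. On $\Gamma$ we have $w=0$, so
$J\cdot\nu=-\pn\vfi\,|\pn w|^2\geq0$. On $\Sigma$ we have
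$|J|\leq C\e^{2\tau\vfi}(|\nabla y|^2+\tau^2y^2)$. Multiplying by $\tau$, we
obtain
\[
\tau^3\|w\|_D^2+\tau\|\nabla w\|_D^2+\tau^2\|Mw\|_D^2\leq CQ_\tau(y)^2.
\]
As $2|\nabla\vfi\cdot\nabla w|\leq|Mw|+C|w|$, this proves~\eqref{c1}.
\end{proof}

Using two values of the parameter raises the power $\tau^{3/2}$ to $\tau^2$.

\begin{lem}\label{two}
Under the assumptions of Lemma~\ref{carl},
\begin{equation}\label{c2}
\tau^2\big\|\min(\e^{\tau\vfi},\e^{2\tau\vfi})\,y\big\|_D
\leq C\big(Q_\tau(y)+Q_{2\tau}(y)\big).
\end{equation}
\end{lem}
\begin{proof}
For $j=1,2$ let $w_j=\e^{j\tau\vfi}y$. Then
$\e^{-j\tau\vfi}\nabla\vfi\cdot\nabla w_j
=\nabla\vfi\cdot\nabla y+j\tau|\nabla\vfi|^2y$. Subtracting these two
identities, we find
\[
\tau|\nabla\vfi|^2\min(\e^{\tau\vfi},\e^{2\tau\vfi})\,|y|
\leq|\nabla\vfi\cdot\nabla w_1|+|\nabla\vfi\cdot\nabla w_2|.
\]
Since $|\nabla\vfi|\geq c$ on $K$, it remains to apply~\eqref{c1} with $\tau$
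and with $2\tau$.
\end{proof}

We now choose the weights. Fix an open ball $B\Subset\omega$. We use the
following lemma of Fursikov and Imanuvilov (\cite[Lemma 1.1]{FI}; see
also~\cite[Lemma 2.68]{Cor}): \emph{if $G$ is a smooth bounded connected open
set and $B\Subset G$, there is a function in $C^\infty(\overline G)$ which is
positive in $G$, is zero on $\p G$, and has no critical point in
$\overline G\setminus B$.} Let $\psi_0$ and $\psi_1$ be such functions for
$G=\Omega$ and $G=\Omega_1$ respectively, and extend $\psi_1$ smoothly to
$\overline\Omega$.

Since $\pn\psi_1<0$ on $S$, the compact set $\overline\Omega_1\setminus B$ has
an open neighborhood $V\Subset\Omega$ such that $\nabla\psi_1\neq0$ in $V$ and
$\psi_1<0$ in $V\cap\Omega_2$. Fix $\chi\in C_c^\infty(V)$ equal to $1$ near
$\overline\Omega_1\setminus B$. The two lemmas apply with $\psi=\psi_1$ and
$K=\overline D\cap\supp\chi$. For some $\delta>0$ the corresponding weight
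satisfies
\begin{equation}\label{sign}
\begin{array}{ll}
\vfi\geq0\ \text{ in }\Omega_1,&\vfi\leq0\ \text{ on }\Omega_2\cap\supp\chi,\\[2pt]
\vfi=0\ \text{ on }S,\qquad&\vfi\leq-\delta\ \text{ on }\Omega_2\cap\supp\nabla\chi.
\end{array}
\end{equation}

Here is the inequality for the plate.

\begin{lem}\label{plate}
There are $C,\tau_1>0$ such that for $\tau\geq\tau_1$,
$\lambda\in[-\tau,\tau]$ and $y\in H^2(\Omega_1)$,
\[
\tau^2\|y\|_{\Omega_1}\leq C\|y\|_{H^2(\Omega_1)}
+\e^{C\tau}\big(\|(\Delta+\lambda)y\|_{\Omega_1}+\|y\|_{H^1(B)}\big).
\]
\end{lem}
\begin{proof}
Extend $y$ to $\Omega$ by an extension operator that is bounded in both $L^2$
and $H^2$. Apply~\eqref{c2} to $\chi y$ with $D=\Omega$ and $\psi=\psi_1$;
there is no boundary term. In $\Omega_1$ the two exponential weights lie
between $1$ and $\e^{C\tau}$, and $\chi=1$ outside $B$. On
$\Omega_2\cap\supp\chi$ they are at most $1$. Hence
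\[
\tau^2\|y\|_{\Omega_1\setminus B}\leq C\|(\Delta+\lambda)(\chi y)\|_{\Omega_2}
+C\e^{C\tau}\big(\|(\Delta+\lambda)y\|_{\Omega_1}+\|y\|_{H^1(B)}\big).
\]
The first term on the right is at most
$C\|y\|_{H^2(\Omega_1)}+C\tau\|y\|_{\Omega_1}$. Add $\tau^2\|y\|_B$ to both
sides, and absorb $C\tau\|y\|_{\Omega_1}$ by taking $\tau_1$ large.
\end{proof}

For the membrane we need two bounds. The first is the usual estimate of a
solution by its Cauchy data. The second limits the oscillation of the normal
derivative, and its constant does not grow with $\mu$.

\begin{lem}\label{wave}
Let $\mu\geq\mu_0$, let $z\in H^2(\Omega_2)$ vanish on $\Gamma$, and set
\[
R(z)=\|(\Delta+\mu^2)z\|_{\Omega_2}+\mu^{1/2}\|\pn z\|_S
+\mu^{3/2}\|z\|_{H^{3/2}(S)}.
\]
Then
\begin{align}
\|z\|_{H^1(\Omega_2)}&\leq\e^{C\mu}R(z),\label{w1}\\
\|\pn z\|_{H^{1/2}(S)}&\leq CR(z).\label{w2}
\end{align}
\end{lem}
\begin{proof}
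We take $D=\Omega_2$, $\lambda=\mu^2$ and $\tau=\ell\mu$, which is allowed in
Lemmas~\ref{carl} and~\ref{two} for every large constant $\ell$. Note that
$\mu^{1/2}\|\nabla z\|_S+\mu^{3/2}\|z\|_S\leq CR(z)$. Estimate~\eqref{c1} with
$\psi=\psi_0$, $K=\overline\Omega_2$ and a fixed $\ell$ therefore
gives~\eqref{w1}.

For~\eqref{w2} we use $\psi=\psi_1$ and the function $\chi z$, and choose
$\ell$ anew. By~\eqref{sign},
\[
Q_\tau(\chi z)+Q_{2\tau}(\chi z)
\leq C\ell^{3/2}R(z)+C\e^{-\delta\ell\mu}\|z\|_{H^1(\Omega_2)}.
\]
In view of~\eqref{w1}, we can fix $\ell$, independently of $\mu$, so that the
right-hand side is at most $CR(z)$. Let $\zeta=\e^{2\tau\vfi}\chi z$. As
$\vfi\leq0$ on its support, \eqref{c2} gives
\[
\mu^2\|\zeta\|_{\Omega_2}\leq CR(z).
\]
From~\eqref{conj}, written for $2\tau$, and from~\eqref{int} we deduce
\begin{align*}
\|\Delta\zeta\|_{\Omega_2}
&\leq Q_{2\tau}(\chi z)+C\mu^2\|\zeta\|_{\Omega_2}+C\mu\|\nabla\zeta\|_{\Omega_2}\\
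&\leq CR(z)+CR(z)^{1/2}\|\zeta\|_{H^2(\Omega_2)}^{1/2}.
\end{align*}
We have $\zeta=z$ on $S$ and $\zeta=0$ on $\Gamma$. So~\eqref{dir} and Young's
inequality yield $\|\zeta\|_{H^2(\Omega_2)}\leq CR(z)$. Finally
$\pn z=\pn\zeta-2\tau(\pn\vfi)z$ on $S$, and~\eqref{w2} follows from the trace
theorem.
\end{proof}

\section{Resolvent estimate}\label{s4}
We use the theorem of Burq~\cite{Bur}, in the form given by Batty and
Duyckaerts~\cite[Theorem 1.5]{BD}: \emph{if $\cA$ generates a bounded semigroup
on $\cH$, and if
\begin{equation}\label{res}
i\R\subset\rho(\cA),\qquad
\|(\cA-i\mu)^{-1}\|_{\mathcal L(\cH)}\leq C\e^{C|\mu|}\quad(\mu\in\R),
\end{equation}
then $\|\e^{t\cA}(1-\cA)^{-k}\|_{\mathcal L(\cH)}\leq C_k(\ln(2+t))^{-k}$ for
all $k\in\N$ and $t\geq0$.} Theorem~\ref{main} thus follows from~\eqref{res}.

In turn, it suffices to prove the a priori estimate
\begin{equation}\label{apr}
\|U\|_\cH\leq C\e^{C|\mu|}\|(\cA-i\mu)U\|_\cH\qquad(U\in\cD(\cA),\ \mu\in\R).
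\end{equation}
Indeed, the set of real $\mu$ with $i\mu\in\rho(\cA)$ is open and contains $0$.
By~\eqref{apr} it is also closed, since the norm of the resolvent blows up as
one approaches the spectrum. So it is all of $\R$.

Theorem~\ref{gen} gives~\eqref{apr} for $|\mu|\leq\mu_0$, and $\cA$ commutes
with complex conjugation. We may therefore assume $\mu\geq\mu_0$. Let
$\|U\|_\cH=1$, and write
\[
(\cA-i\mu)U=F=(f_1,f_2,g_1,g_2),\qquad\eps=\|F\|_\cH^{1/2}.
\]
We have to show that $\eps\geq\e^{-C\mu}$, so we may also assume $\eps\leq1$.

By~\eqref{diss}, $\int_{\Omega_1}a|\Delta v_1|^2\ud x\leq\eps^2$. In particular
$\|a\Delta v_1\|_{\Omega_1}\leq C\eps$. The equation for $U$ means that
\begin{equation}\label{eqs}
v_j=i\mu u_j+f_j,\qquad\Delta m=\mu^2u_1-\Phi_1,\qquad(\Delta+\mu^2)u_2=\Phi_2,
\end{equation}
where $\Phi_j=g_j+i\mu f_j$. Lemma~\ref{norm} gives
$\|f_j\|_{\Omega_j}\leq C\eps$, so $\|\Phi_j\|_{\Omega_j}\leq C\mu\eps$. We
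split the plate equation by introducing
\[
y_\pm=m\pm\mu u_1\in H^2(\Omega_1).
\]
Then $(\Delta\mp\mu)y_\pm=-\Phi_1\mp\mu a\Delta v_1$. Together with the
transmission conditions, this gives
\begin{equation}\label{y}
\|(\Delta\mp\mu)y_\pm\|_{\Omega_1}\leq C\mu\eps,\qquad
\pn y_\pm=-\pn u_2\ \text{ on }S.
\end{equation}
Put
\[
Y=\|y_+\|_{\Omega_1}+\|y_-\|_{\Omega_1},\qquad
N=\|y_+\|_{H^2(\Omega_1)}+\|y_-\|_{H^2(\Omega_1)},\qquad R=R(u_2).
\]
We have $Y\leq C$, because $\|U\|_\cH=1$ and $i\mu u_1=v_1-f_1$. Moreover
$2\mu u_1=y_+-y_-$, $2\Delta u_1=y_++y_--2a\Delta v_1$ and $\pn u_1=0$. Hence,
by~\eqref{neu},
\begin{equation}\label{u1}
\mu\|u_1\|_{\Omega_1}+\|u_1\|_{H^2(\Omega_1)}\leq C(Y+\eps)\leq C.
\end{equation}

\medskip\noindent\emph{Step 1: the interface.}
Since $u_2=u_1$ on $S$, \eqref{u1} gives
$\|u_2\|_{H^{3/2}(S)}\leq C(Y+\eps)$. Since $\pn u_2=-\pn y_+$, \eqref{int}
gives $\|\pn u_2\|_S\leq CY^{1/4}N^{3/4}$. Therefore
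\[
R\leq C\mu^2(Y+\eps)+C(\mu^2Y)^{1/4}N^{3/4}.
\]
On the other hand, \eqref{neu}, \eqref{y} and~\eqref{w2} give
\[
N\leq C\mu(Y+\eps)+C\|\pn u_2\|_{H^{1/2}(S)}\leq C\mu(Y+\eps)+CR.
\]
By Young's inequality, these two bounds imply
\begin{equation}\label{freq}
N+R\leq C\mu^2(Y+\eps).
\end{equation}

\medskip\noindent\emph{Step 2: the damped region.}
By~\eqref{pos}, $\|\Delta v_1\|_\omega\leq C\eps$. As
$i\mu\Delta u_1=\Delta v_1-\Delta f_1$, it follows that
\begin{equation}\label{small}
\|m\|_\omega\leq C\eps.
\end{equation}
As in~\cite{Ha}, we now use a local multiplier. Take
$\eta\in C_c^\infty(\omega)$ with $\eta\geq0$ and $\eta=1$ on $B$. Testing the
equation for $m$ in~\eqref{eqs} against $\eta u_1$ and using~\eqref{u1}, we get
\[
\mu^2\|u_1\|_B^2\leq|\langle m,\Delta(\eta u_1)\rangle_\omega|
+|\langle\Phi_1,\eta u_1\rangle_\omega|\leq C\|m\|_\omega+C\eps\leq C\eps.
\]
Thus $\|y_\pm\|_B\leq C\eps^{1/2}$. Since $N\leq C\mu^2$ by~\eqref{freq}, the
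first inequality in~\eqref{int} yields
\begin{equation}\label{ball}
\|y_\pm\|_{H^1(B)}\leq C\mu\,\eps^{1/4}.
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.}
Apply Lemma~\ref{plate} to $y_\pm$ with $\lambda=\mp\mu$ and $\tau=\ell\mu$,
where $\ell\geq\max(1,\tau_1/\mu_0)$. By~\eqref{y}, \eqref{freq}
and~\eqref{ball},
\[
\ell^2\mu^2Y\leq C\mu^2(Y+\eps)+C\mu\,\e^{C\ell\mu}\eps^{1/4},
\]
with $C$ independent of $\ell$. We fix $\ell$ with $\ell^2\geq2C$ and obtain
$Y\leq\e^{C\mu}\eps^{1/4}$. Now~\eqref{u1} bounds $u_1$, \eqref{w1}
and~\eqref{freq} bound $u_2$, and $v_j=i\mu u_j+f_j$. Altogether
\[
1=\|U\|_\cH\leq\e^{C\mu}(Y+\eps)\leq\e^{C'\mu}\eps^{1/4}.
\]
This proves~\eqref{apr}, and with it Theorem~\ref{main}.\qed

\begin{rem}\label{meas}
Theorem~\ref{main} remains true if~\eqref{pos} is replaced by the assumption
that $a>0$ on a set of positive measure. Only~\eqref{small} needs a substitute.
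Choose $a_0>0$ and concentric balls $\omega=B_r\subset B_{4r}\Subset\Omega_1$
such that $G=\omega\cap\{a\geq a_0\}$ has positive measure. The proof
of~\eqref{small} gives $\|m\|_G\leq C\eps$.

Lemma~\ref{carl}, with $D=\Omega$, $K=\overline B_{4r}$, $\psi(x)=x_1$ and
$\tau$ a large multiple of $\mu$, shows that
$\|\phi\|_{B_{4r}}\leq\e^{C\mu}\|(\Delta\mp\mu)\phi\|_{B_{4r}}$ for
$\phi\in C_c^\infty(B_{4r})$. By the Hahn-Banach theorem and~\eqref{y}, we can
therefore write, in $B_{4r}$,
\[
y_\pm=h_\pm+d_\pm,\qquad(\Delta\mp\mu)h_\pm=0,\qquad
\|d_\pm\|_{B_{4r}}\leq\e^{C\mu}\eps.
\]
The function $h_+(x)\cos(\sqrt\mu\,s)+h_-(x)\cosh(\sqrt\mu\,s)$ is harmonic in
$B_{4r}\times(-1,1)$, with $L^2$ norm at most $\e^{C\mu}$. So $h=h_++h_-$
satisfies $|\p^\alpha h|\leq\Lambda\,C_0^{|\alpha|}|\alpha|!$ in $B_{2r}$ for
all $\alpha$, with $\Lambda=\e^{C\mu}$ and $C_0$ independent of $\mu$. By a
theorem of Vessella (\cite{Ves}; see~\cite[Theorem 4]{AEWZ}), every function
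with these bounds obeys
\[
\|h\|_{L^\infty(B_r)}\leq C\Lambda^{1-\theta}\|h\|_{L^1(G)}^\theta,
\]
where $C$ and $\theta\in(0,1)$ depend only on $n$, $r$, $C_0$ and $|G|$. Since
$2m=h+d_++d_-$, we obtain $\|m\|_\omega\leq\e^{C\mu}\eps^\theta$. Step~2 then
gives $\|y_\pm\|_{H^1(B)}\leq\e^{C\mu}\eps^{\theta/4}$, and Step~3 gives
$1\leq\e^{C\mu}\eps^{\theta/4}$, which is again~\eqref{apr}.
\end{rem}

\end{document}
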